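# A Sharp Threshold for the $\sqrt n$–Consistency of Robust Integration–Based Estimation

Claude

*Autonomous unpublished manuscript*

We study the regression estimator of Jun, Pinkse, and Wan (2011), which is the mean of a density proportional to the exponential of $-\alpha$ times a quantile of the squared residuals. We assume that the conditional error density is symmetric, unimodal, continuous and positive, that the marginal error density is bounded, and that the regressors satisfy a noncollinearity condition. We show that the estimator is $\sqrt n$–consistent and asymptotically normal whenever a single index $\beta$ of the distribution is below $2\alpha$. The original assumptions force $\beta=0$. In particular, no further condition on the regressors is needed if the errors have thicker than normal tails, or are independent normal with $\alpha\sigma^2\ge 1/4$. The threshold $2\alpha$ and the constant $1/4$ are both best possible. Whatever the value of $\beta$, the estimation error is $o_p(n^{-1/4})$. For independent normal errors and regressors with all moments, we find the exact exponent of the rate beyond the threshold. It takes every value strictly between $1/4$ and $1/2$.

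## 1. Introduction

We determine how far the asymptotic normality of the integration–based estimator of Jun, Pinkse, and Wan (2011), henceforth JPW, extends, and what happens beyond that point. Their estimator replaces minimization of the *least median of squares* (LMS) objective function of Rousseeuw (1984) by integration. It keeps the breakdown point of LMS. Under five assumptions, labeled A to E, their theorem 4 improves the cube root rate of LMS (Kim and Pollard, 1990) to $\sqrt n$, with a normal limit. Our references to JPW use the numbering of their April 2010 working paper.

JPW's assumptions A to C suffice for consistency. Their assumption D adds four requirements. It restricts the distribution of every projection of the regressors near its $q$–quantile, the dependence between errors and regressors, and the shape of the error tails. Their assumption E bounds the derivative of the error density. JPW suggest, without proof, that tails thicker than exponential could replace assumption D. We know of no later work that weakens these assumptions or shows that any of them is needed.

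We obtain three main results. First, assumptions D and E can be replaced by boundedness of the marginal error density and one inequality, $\beta<2\alpha$. The index $\beta$ measures how thin the residual density can be near its $q$–quantile at remote parameter values, and assumption D implies $\beta=0$. Second, if the inequality fails, the error is still $o_p(n^{-1/4})$. Third, the $\sqrt n$ rate can really be lost, and for normal errors we find the exact exponent that replaces it. Table 1 collects the conclusions.

| Errors | Regressors | Conclusion |
|---|---|---|
| as in JPW, without their assumption E | as in JPW | $\sqrt n$, normal |
| tails thicker than normal | any | $\sqrt n$, normal |
| independent $N(0,\sigma^2)$, $\alpha\sigma^2\ge1/4$ | any | $\sqrt n$, normal |
| independent $N(0,\sigma^2)$ | $\varrho^2<4\alpha\sigma^2$ | $\sqrt n$, normal |
| independent $N(0,\sigma^2)$ | $\varrho^2>4\alpha\sigma^2$, all moments | error $n^{-1/4-\alpha\sigma^2/\varrho^2+o_p(1)}$ |
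| independent, $-\log f(s)\sim c_0s^p$, $p>2$ | $\varrho>0$, all moments | error $n^{-1/4+o_p(1)}$ |
| any | any | error $o_p(n^{-1/4})$ |

TABLE 1. Results under assumptions A and B of section 3. The number $\varrho\in[0,1)$, defined in (6), is the largest relative gap at the $q$–quantile of a projection of the regressors.

The slow rates arise in ordinary designs. Consider a regression on a constant and a dose that takes the values $1,2,3,4$ with equal probabilities, with normal errors, $q=1/2$ and $\alpha=1$. The estimator is $\sqrt n$–consistent if $\sigma>1/4$, but its error is $n^{-1/4-4\sigma^2+o_p(1)}$ if $\sigma<1/4$. The rate thus depends on the units of the regressand. We show that a data–dependent $\alpha$ removes this dependence.

Limit theory for other high breakdown estimators, such as that of Fasano, Maronna, Sued, and Yohai (2012) and Lopuhaä (2022), rests on an expansion near a minimizer. So does the theory of Laplace estimators (Chernozhukov and Hong, 2003; Jun, Pinkse, and Wan, 2015). Here the whole parameter space contributes to the limit.

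Technically closer is the work on integrals over estimated level sets by Chernozhukov, Fernández-Val, and Luo (2018), Feng, Hong, and Nekipelov (2024), and Cholaquidis, Fraiman, Moreno, and Perera (2025). These authors use Hadamard differentiability on compact regular level sets. Our level sets are unbounded and may degenerate at infinity. We use instead a cancellation between the parameter values $\theta_0+t$ and $\theta_0-t$, which replaces the reciprocal of the residual density by its square root. That a gap at a quantile can spoil a normal limit is familiar from the trimmed mean (Stigler, 1973).

Section 2 recalls the estimator. Section 3 gives the limit theorem, primitive conditions for it, and the validity of the bootstrap. Section 4 contains the matching lower bound, and section 5 treats data–dependent scaling. The proofs are in the appendices.

## 2. Estimator

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. copies of $(x,y)$, where $x\in\mathbb R^d$ and $y=x^\top\theta_0+u$. Fix $0<q<1$ and $\alpha>0$, and put $N=\lfloor qn\rfloor+1$. Let $\hat{\mathscr Q}(\theta)$ be the $N$–th smallest of the squared residuals $(y_i-x_i^\top\theta)^2$. The estimator is

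$$
\hat\theta=\hat\theta_\alpha=\frac{\int\theta\exp\{-\alpha\hat{\mathscr Q}(\theta)\}\,d\theta}{\int\exp\{-\alpha\hat{\mathscr Q}(\theta)\}\,d\theta}. \tag{1}
$$

JPW's theorem 4 concerns $\alpha=1$. We set $\hat\theta=0$ if the integrals diverge. Under our assumptions the probability of this tends to zero.

Let $\hat m(t)$ be the $N$–th smallest of the $|u_i-x_i^\top t|$. Then

$$
\hat\theta-\theta_0=\frac{U}{\hat Z},\qquad U=\int te^{-\alpha\hat m^2(t)}dt,\qquad \hat Z=\int e^{-\alpha\hat m^2(t)}dt. \tag{2}
$$

## 3. Asymptotics

We use two assumptions throughout.

**Assumption A.** *For every $x$, the conditional density $f(\cdot|x)$ of $u$ is even, continuous, positive, and nonincreasing on $[0,\infty)$. Moreover, $\mathbb Ef(0|x)<\infty$.*

Assumption A follows from JPW's assumption A and the upper bound in their D(ii). We write $f$ and $F$ for the marginal density and distribution function of $u$.

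**Assumption B.** $\mathscr Y:=\sup_{\|e\|=1}\mathbb P(x^\top e=0)<q$.

This is JPW's assumption C. It involves no moments.

The distribution function and density of the absolute residual at $\theta_0+t$ are

$$
A(t,r)=\mathbb P(|u-x^\top t|\le r),\qquad D(t,r)=\mathbb E\big\{f(|x^\top t|-r\,|\,x)+f(|x^\top t|+r\,|\,x)\big\}. \tag{3}
$$

By assumption A both are even in $t$ and jointly continuous, and $D$ is positive and bounded. Hence $A\{t,m(t)\}=q$ defines an even, continuous function $m$. Put $\mathscr D(t)=D\{t,m(t)\}$.

Let $\mathscr W=\{(t,r):|A(t,r)-q|\le e^{-\|t\|}\}$, a band around the graph of $m$. Our index is

$$
\beta=\limsup_{\|t\|\to\infty,\ (t,r)\in\mathscr W}\ \frac{-\log D(t,r)}{r^2}\in[0,\infty]. \tag{4}
$$

It depends on $q$ and on the distribution of $(x,u)$, but not on $\alpha$. Finally, let $w(r)=2\alpha re^{-\alpha r^2}$, $Z=\int e^{-\alpha m^2(t)}dt$, and

$$
\psi(x,u)=\frac1{2Z}\int t\,\frac{w\{m(t)\}}{\mathscr D(t)}\Big[I\{|u-x^\top t|\le m(t)\}-I\{|u+x^\top t|\le m(t)\}\Big]dt. \tag{5}
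$$

**Theorem 1.** *Let assumptions A and B hold.*

*(i) If $\beta<2\alpha$, then (5) converges absolutely almost surely, $\mathbb E\psi=0$, $\mathscr V=\mathbb E\psi\psi^\top$ is finite, and*

$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(x_i,u_i)+o_p(1)\xrightarrow{d}N(0,\mathscr V).
$$

*(ii) For every $\beta\in[0,\infty]$, $\hat\theta-\theta_0=o_p(n^{-1/4})$. Moreover, $\hat\theta-\theta_0=O_p(n^{-\gamma})$ for every $\gamma<\min\{1/2,\ 1/4+\alpha/(2\beta)\}$.*

To apply theorem 1 one needs a bound on $\beta$. For $e\neq0$, let

$$
m^-(e)=\inf\{s:\mathbb P(|x^\top e|\le s)\ge q\},\qquad m^+(e)=\inf\{s:\mathbb P(|x^\top e|\le s)>q\}
$$

be the smallest and largest $q$–quantiles of $|x^\top e|$. Define

$$
\varrho=\sup_{e\ne0}\frac{m^+(e)-m^-(e)}{m^+(e)+m^-(e)}. \tag{6}
$$

Assumption B implies $\varrho<1$; see lemma A1. If the support of $x$ is connected, then $\varrho=0$.

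**Theorem 2.** *Let assumptions A and B hold.*

*(i) Suppose that, for some $0<\sigma\le\infty$ and almost every $x$,*

$$
\limsup_{s\to\infty}\{-s^{-2}\log f(s|x)\}\le 1/(2\sigma^2).
$$

*Then $\beta\le\varrho^2/(2\sigma^2)$.*

*(ii) Suppose that $\inf_xf(s_0|x)>0$ for some $s_0>0$. Suppose also that there are $c,\eta_0>0$ and $q$–quantiles $m_\infty(e)$ of $|x^\top e|$ such that, for all $\|e\|=1$ and $0<\eta\le\eta_0$,*

$$
\mathbb P\{|x^\top e|\le m_\infty(e)+\eta\}\ge q+c\eta,\qquad \mathbb P\{|x^\top e|<m_\infty(e)-\eta\}\le q-c\eta. \tag{7}
$$

*Then $\beta=0$ if either $\mathbb E|u|<\infty$ or, for some $\nu\ge1$, some $c'>0$ and all large $s$,*

$$
\inf_xf(s|x)\ge c'f^\nu(s),\qquad f\{s+F(-s)/f(s)\}\ge c'f^\nu(s). \tag{8}
$$

*(iii) Suppose that $\inf_xf(s_0|x)>0$ for some $s_0>0$ and that $\mathbb E\|x\|^k<\infty$ for some $k>0$. Then the set of $q\in(\mathscr Y,1)$ for which $\beta>0$ has Hausdorff dimension at most $d/k$.*

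Part (i) requires no uniformity in $x$. With $\sigma=\infty$ it gives $\beta=0$ for every design and every form of heteroskedasticity allowed by assumptions A and B. This covers conditionally Laplace, logistic and Student errors. It proves JPW's suggestion about thick tails, with the normal distribution rather than the exponential as the dividing line.

Part (ii) shows that JPW's theorem 4 is a special case of theorem 1(i). Condition (7) is their D(i), the lower bound on $f(s_0|x)$ is part of their D(ii), and (8) follows from their D(iii) and D(iv). (The set $\mathscr X$ over which they take the infimum in D(iii) is, as they define it, all of $\mathbb R^d$.) Their assumption E is not used. When $\beta=0$, the function $\|t\|w\{m(t)\}/\mathscr D(t)$ is integrable, so (5) equals their influence function and $\mathscr V$ equals their variance matrix.

Part (iii) places no restriction on the error tails. Under its lower bound on $f(s_0|x)$, if $x$ has all moments, then asymptotic normality holds for all $\alpha$ and all $q>\mathscr Y$ outside a set of dimension zero.

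JPW estimate $\mathscr V$ with a kernel method that relies on their assumptions D and E. Under our condition one can resample instead.

**Theorem 3.** *Let assumptions A and B hold and let $\beta<2\alpha$. Let $\hat\theta^*$ be (1) computed from $n$ draws with replacement from the sample. Then the conditional distribution of $\sqrt n(\hat\theta^*-\hat\theta)$ given the sample converges weakly to $N(0,\mathscr V)$ in probability.*

## 4. Slow Convergence

The bounds in theorems 1(ii) and 2(i) are attained in every dimension.

**Theorem 4.** *Let assumptions A and B hold. Suppose that $u$ is independent of $x$, that all moments of $x$ are finite, that $\varrho>0$, and that $-\log f(s)\sim c_0s^p$ as $s\to\infty$ for some $c_0>0$ and $p\ge2$. Put*

$$
\gamma^*=\frac14+\frac{\alpha}{2c_0\varrho^2}\quad\text{if }p=2,\qquad \gamma^*=\frac14\quad\text{if }p>2.
$$

*If $\gamma^*<1/2$, then*

$$
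\frac{\log\|\hat\theta-\theta_0\|}{\log n}\xrightarrow{p}-\gamma^*.
$$

The case $p>2$ shows that the exponent $1/4$ in theorem 1(ii) cannot be raised.

For normal errors, $c_0=1/(2\sigma^2)$ and $\gamma^*=1/4+\alpha\sigma^2/\varrho^2$. If $\gamma^*<1/2$, then theorems 1(ii), 2(i) and 4 together force $\beta=\varrho^2/(2\sigma^2)$. Thus every finite $\beta>2\alpha$ occurs in a model in which $\hat\theta$ is not $\sqrt n$–consistent. At the boundary $\beta=2\alpha$ the error is $O_p(n^{-\gamma})$ for all $\gamma<1/2$. We do not determine its limit distribution there.

In the dose example of section 1, $\varrho=1/2$. This value is attained by centering the dose at $5/2$, and it gives $\gamma^*=1/4+4\sigma^2$. The example satisfies all of JPW's assumptions except D(i), so that assumption cannot simply be deleted.

**Corollary 1.** *Fix $q$, and let $u\sim N(0,\sigma^2)$ be independent of $x$. Then $\hat\theta$ is $\sqrt n$–consistent and asymptotically normal for every $d$ and every regressor distribution satisfying assumption B if and only if $\alpha\sigma^2\ge1/4$.*

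JPW's argument needs $t\exp\{-\alpha m^2(t)\}/\mathscr D(t)$ to be integrable (their footnote 6). Asymptotic normality itself does not. To see this, take normal errors, $q=1/2$, and $x=1\pm\varrho$ with equal probabilities. With $\bar F=1-F$, for fixed $h\ne0$ and large $t$,

$$
2A(t,t+h)-1=\bar F(\varrho t-h)-\bar F(\varrho t+h)-\bar F\{(2-\varrho)t+h\}-\bar F\{(2+\varrho)t+h\}
$$

has the sign of $h$. Hence $m(t)=|t|+o(1)$ and $-\log\mathscr D(t)\sim\varrho^2t^2/(2\sigma^2)$. If $\alpha<\varrho^2/(2\sigma^2)<2\alpha$, then integrability fails but theorem 1(i) applies.

## 5. Scaling

The estimator is not scale equivariant for fixed $\alpha$. JPW mention a data–dependent choice of $\alpha$ but do not analyze it. Such a choice needs no rate of convergence.

**Theorem 5.** *Let assumptions A and B hold, and let $\hat\alpha\xrightarrow{p}\alpha\in(0,\infty)$ with $\beta<2\alpha$. Then $\sqrt n(\hat\theta_{\hat\alpha}-\hat\theta_\alpha)\xrightarrow{p}0$.*

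For instance, take $\hat\alpha=b/\inf_\theta\hat{\mathscr Q}(\theta)$ for a constant $b>0$. Then $\hat\theta_{\hat\alpha}$ is regression, affine and scale equivariant. Assumption A gives $A(t,r)\le A(0,r)$, so the uniform law of large numbers implies $\hat\alpha\xrightarrow{p}b/m^2(0)$.

For independent normal errors, $m(0)=\sigma z_q$, where $z_q$ is the standard normal $(1+q)/2$–quantile. Any $b\ge z_q^2/4$ therefore yields $\sqrt n$–consistency and asymptotic normality for every $\sigma$ and every design satisfying assumption B. For $q=1/2$ it suffices that $b\ge0.114$.

## References Cited

Bahadur, R. R. (1966): "A note on quantiles in large samples," *Annals of Mathematical Statistics*, 37, 577–580.

Benjamini, I., G. Kalai, and O. Schramm (1999): "Noise sensitivity of Boolean functions and applications to percolation," *Publications Mathématiques de l'IHÉS*, 90, 5–43.

Bickel, P. J., and D. A. Freedman (1981): "Some asymptotic theory for the bootstrap," *Annals of Statistics*, 9, 1196–1217.

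Chatterjee, S. (2019): "A general method for lower bounds on fluctuations of random variables," *Annals of Probability*, 47, 2140–2171.

Chernozhukov, V., I. Fernández-Val, and Y. Luo (2018): "The sorted effects method: discovering heterogeneous effects beyond their averages," *Econometrica*, 86, 1911–1938.

Chernozhukov, V., and H. Hong (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

Cholaquidis, A., R. Fraiman, L. Moreno, and G. Perera (2025): "Depth based trimmed means," arXiv:2505.03523.

Fasano, M. V., R. A. Maronna, M. Sued, and V. J. Yohai (2012): "Continuity and differentiability of regression M functionals," *Bernoulli*, 18, 1284–1309.

Feng, K., H. Hong, and D. Nekipelov (2024): "Statistical inference of optimal allocations I: regularities and their implications," arXiv:2403.18248.

Giné, E., and J. Zinn (1990): "Bootstrapping general empirical measures," *Annals of Probability*, 18, 851–869.

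Jun, S. J., J. Pinkse, and Y. Wan (2011): "$\sqrt n$–consistent robust integration–based estimation," *Journal of Multivariate Analysis*, 102, 828–846. Working paper version, Pennsylvania State University, April 2010.

——— (2015): "Classical Laplace estimation for $\sqrt[3]{n}$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187, 201–216.

Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

Lopuhaä, H. P. (2022): "Highly efficient estimators with high breakdown point for linear models with structured covariance matrices," arXiv:2208.00715.

Rousseeuw, P. J. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

Stigler, S. M. (1973): "The asymptotic distribution of the trimmed mean," *Annals of Statistics*, 1, 472–477.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

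## Appendix A. Basics

Assumptions A and B hold in all appendices. Fix $\mathscr Y<q_0<q<q_1<1$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $z=|x^\top t|$ and $S=\mathbb R^d\times(0,\infty)$.

The first lemma is a version of JPW's lemmas B8 and B10.

**Lemma A1.** *If $A(t,r)\ge q_0$, then $\|t\|\le C(1+r)$. If $A(t,r)\le q_1$, then $r\le C(1+\|t\|)$. Moreover, $\varrho<1$.*

*Proof.* If the first claim fails, there are $(t_j,r_j)$ with $A(t_j,r_j)\ge q_0$, $\|t_j\|/(1+r_j)\to\infty$, and $t_j/\|t_j\|\to e$. Fatou's lemma gives $\limsup A(t_j,r_j)\le\mathbb P(x^\top e=0)<q_0$, a contradiction. The second claim follows from $A(t,r)\ge\mathbb P\{|u|+\|x\|\le r/(1+\|t\|)\}$.

Both arguments also apply with $u$ replaced by zero. By homogeneity they then give $1/C\le m^-(e)\le m^+(e)\le C$ for all $\|e\|=1$. Hence $\varrho<1$. □

Let $I_{t,r}=I(|u-x^\top t|\le r)$ and $v(t,r)=\mathbb P(I_{t,r}\ne I_{-t,r})$.

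**Lemma A2.** $v(t,r)=\mathbb P(|z-r|\le|u|\le z+r)\le4rD(t,r)$.

*Proof.* The absolute residuals at $t$ and $-t$ are $\big||u|-z\big|$ and $|u|+z$ in some order. This gives the equality, since $u$ has a conditional density. The interval $[|z-r|,z+r]$ has length at most $2r$, and on it $f(\cdot|x)\le f(z-r|x)$. This gives the inequality. □

Let $\hat A(t,r)$ be the sample mean of $I_{t,r}$. Let $\mathbb G_n$ be the empirical process, so that $\mathbb G_nI_{t,r}=\sqrt n\{\hat A(t,r)-A(t,r)\}$. The functions $I_{t,r}$ are indicators of intersections of two half spaces. They form a pointwise measurable Vapnik–Chervonenkis class, which is therefore Donsker (van der Vaart and Wellner, 1996, sections 2.5 and 2.6). Thus $\sup|\mathbb G_nI_{t,r}|=O_p(1)$, and $\mathbb G_n$ is asymptotically equicontinuous on this class in the $L^2$ norm.

For $K>0$ put $\epsilon_n=K/\sqrt n$ and $\Omega_K=\{\sup|\hat A-A|\le\epsilon_n\}$. Then

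$$
\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P(\Omega_K)=1. \tag{9}
$$

We always take $n$ so large that $q_0<q-\epsilon_n$ and $q+\epsilon_n<q_1$.

Since $\hat m(t)\le r$ if and only if $\hat A(t,r)>q$,

$$
e^{-\alpha\hat m^2(t)}=\int_0^\infty w(r)I\{\hat A(t,r)>q\}\,dr. \tag{10}
$$

**Lemma A3.** *The integrals in (2) converge absolutely on $\Omega_K$, and $\hat Z\xrightarrow{p}Z\in(0,\infty)$.*

*Proof.* By lemma A1, $(1+\|t\|)w(r)$ is integrable over $\{A\ge q_0\}$. On $\Omega_K$ this set contains $\{\hat A>q\}$. By (10) and its population version, on $\Omega_K$ we have $|\hat Z-Z|\le\iint wI(|A-q|\le\epsilon_n)$. This tends to zero by dominated convergence, because $A$ is strictly increasing in $r$. Now use (9). □

## Appendix B. Asymptotic Normality

The next lemma is akin to the square root bound on the noise sensitivity of a majority vote (Benjamini, Kalai, and Schramm, 1999). The weights in it are needed only for the bootstrap.

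**Lemma B1.** *Let $(\xi_i,\zeta_i)$ be i.i.d. pairs of Bernoulli variables with $\mathbb E\xi_i=\mathbb E\zeta_i=a\in[q_0,q_1]$ and $\mathbb P(\xi_i\ne\zeta_i)=v$. Let $\omega_1,\dots,\omega_n$ be fixed nonnegative integers, at least $n/4$ of which equal one, with $\sum\omega_i^2\le3n$. Then the probability that exactly one of $\sum\omega_i\xi_i$ and $\sum\omega_i\zeta_i$ is at least $N$ is at most $C\sqrt v$, where $C$ depends only on $q_0$ and $q_1$.*

*Proof.* Let $\delta=\min(q_0,1-q_1)\le1/2$. The claim is trivial if $v\ge\delta$, so let $v<\delta$.

Let $\mathscr I=\{i:\omega_i=1,\ \xi_i=\zeta_i\}$ and $k=|\mathscr I|$. Condition on $\mathscr I$ and on all pairs with indices outside it. Then $Y=\sum_{i\in\mathscr I}\xi_i$ is binomial with $k$ trials and success probability

$$
\frac{a-v/2}{1-v}\in[\delta/2,\ 1-\delta/2].
$$

Each value of $Y$ therefore has conditional probability at most $C/\sqrt{k+1}$.

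Each of the two sums in the lemma is $Y$ plus a known integer. These two integers differ by $T=\sum\omega_i(\xi_i-\zeta_i)$, so the event in question confines $Y$ to $|T|$ values.

The terms of $T$ have mean zero, so $\mathbb ET^2\le3nv$. Also, $k$ is binomial with at least $n/4$ trials and success probability $1-v\ge1/2$, so $\mathbb E(k+1)^{-1}\le8/n$. By the Cauchy–Schwarz inequality, the required probability is at most $C\,\mathbb E(|T|/\sqrt{k+1})\le C\sqrt{24v}$. □

For a nonrandom Borel set $E\subset S$ that is invariant under $t\mapsto-t$, define

$$
\begin{aligned}
U(E)&=\iint_E t\,w(r)I\{\hat A(t,r)>q\}\,dr\,dt,\\
R(E)&=\iint_E\|t\|w(r)\,\big|I\{\hat A(t,r)>q\}-I\{\hat A(-t,r)>q\}\big|\,dr\,dt,\\
J(E,\epsilon)&=\iint_E\|t\|w(r)\sqrt{rD(t,r)}\,I\{|A(t,r)-q|\le\epsilon\}\,dr\,dt.
\end{aligned}
$$

By (10), $U=U(S)$.

**Lemma B2.** *On $\Omega_K$, $\|U(E)\|\le R(E)$. Moreover, $\mathbb E\{R(E)I(\Omega_K)\}\le CJ(E,\epsilon_n)$, where $C$ does not depend on $E$, $K$ or $n$.*

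*Proof.* For the first claim, average the integral $U(E)$ with the one obtained by substituting $-t$ for $t$.

Since $A$ is even in $t$, on $\Omega_K$ the integrand of $R(E)$ vanishes unless $|A-q|\le\epsilon_n$. At such a point, apply lemma B1 with unit weights to $(I_{t,r},I_{-t,r})$. Then use lemma A2 and Tonelli's theorem. □

**Lemma B3.** *As $\epsilon\downarrow0$, $J(S,\epsilon)=o(\sqrt\epsilon)$. If $1/2<a\le1$ and $(a-1/2)\beta<\alpha$, then $J(S,\epsilon)=O(\epsilon^a)$ and*

$$
\lim_{M\to\infty}\limsup_{\epsilon\downarrow0}\epsilon^{-a}J(\{\|t\|>M\},\epsilon)=0.
$$

*Proof.* Let $\chi=I\{|A(t,r)-q|\le\epsilon\}$, with $\epsilon$ small, and let $j(t)=\int w(r)\sqrt{rD}\,\chi\,dr$. We use two facts. First, $\int D\chi\,dr\le2\epsilon$, because $D=\partial_rA$. Second, $\chi=1$ implies $r\ge\|t\|/C-1$, by lemma A1.

The Cauchy–Schwarz inequality gives

$$
j(t)\le\sqrt{2\epsilon}\,\Big(\int rw^2(r)\chi\,dr\Big)^{1/2}\le C\sqrt\epsilon\,e^{-c\|t\|^2}. \tag{11}
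$$

The integral in (11) tends to zero for each $t$. Dominated convergence proves the first claim.

For the other claims, choose $b>\beta$ with $\eta=\alpha-(a-1/2)b>0$. We have

$$
D(t,r)\ge ce^{-br^2}\quad\text{on }\mathscr W\cap\{q_0\le A\le q_1\}. \tag{12}
$$

For large $\|t\|$ this follows from (4). For bounded $\|t\|$ it holds because $r$ is then bounded and $D$ is continuous and positive.

If $\|t\|\le\log(1/\epsilon)$, then (12) applies wherever $\chi=1$. Writing $\sqrt D=D^aD^{1/2-a}$, we obtain

$$
j(t)\le C\int r^{3/2}e^{-\eta r^2}D^a\chi\,dr\le Ce^{-c\|t\|^2}\int e^{-r}D^a\chi\,dr\le Ce^{-c\|t\|^2}(2\epsilon)^a.
$$

The last step is Jensen's inequality for the probability measure $e^{-r}dr$. By (11), the region $\|t\|>\log(1/\epsilon)$ contributes $o(\epsilon)$ to $J$. Multiply by $\|t\|$ and integrate over $\mathbb R^d$ or over $\|t\|>M$. □

On bounded sets, a uniform version of the representation of Bahadur (1966) suffices, as in JPW's lemma C5. Let $\psi_M$ be (5) with the integral restricted to $\|t\|\le M$.

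**Lemma B4.** *For every $M<\infty$, $\sqrt n\,U(\{\|t\|\le M\})=Z\,\mathbb G_n\psi_M+o_p(1)$.*

*Proof.* We have $\mathbb E(I_{t,r}-I_{t,r'})^2\le C|r-r'|$. Asymptotic equicontinuity and the continuity of $D$ therefore give, uniformly over $\|t\|\le M$ and $h$ in any bounded set,

$$
\sqrt n\big[\hat A\{t,m(t)+h/\sqrt n\}-q\big]=\mathbb G_nI_{t,m(t)}+\mathscr D(t)h+o_p(1).
$$

On this ball $\mathscr D$ is bounded away from zero. Take $h=-\mathbb G_nI_{t,m(t)}/\mathscr D(t)\pm\eta$, which is uniformly $O_p(1)$. With probability tending to one, the left side then has sign $\pm$ for all $\|t\|\le M$. Since $\eta>0$ is arbitrary,

$$
\sqrt n\{\hat m(t)-m(t)\}=-\mathbb G_nI_{t,m(t)}/\mathscr D(t)+o_p(1)
$$

uniformly on the ball. The integral of $te^{-\alpha m^2(t)}$ over the ball is zero. A Taylor expansion thus yields

$$
\sqrt n\,U(\{\|t\|\le M\})=\int_{\|t\|\le M}t\,\frac{w\{m(t)\}}{\mathscr D(t)}\,\mathbb G_nI_{t,m(t)}\,dt+o_p(1).
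$$

Because $m$ and $\mathscr D$ are even, the integral equals $Z\,\mathbb G_n\psi_M$. □

## Appendix C. The Residual Density

**Lemma C1.** *Let $p>0$ and $c_0\ge0$. Suppose that $\limsup_{s\to\infty}\{-s^{-p}\log f(s|x)\}\le c_0$ for almost every $x$. Then*

$$
\limsup_{\|t\|\to\infty,\ (t,r)\in\mathscr W}\{-r^{-p}\log D(t,r)\}\le c_0\varrho^p.
$$

*Proof.* Take $(t_j,r_j)\in\mathscr W$ with $\|t_j\|\to\infty$ along which the upper limit is attained. By lemma A1 we may assume that $t_j/\|t_j\|\to e$ and $r_j/\|t_j\|\to\mu\in(0,\infty)$. Since $|u-x^\top t_j|/\|t_j\|\to|x^\top e|$ and $A(t_j,r_j)\to q$,

$$
\mathbb P(|x^\top e|<\mu)\le q\le\mathbb P(|x^\top e|\le\mu).
$$

Hence $\mu\in[m^-(e),m^+(e)]$. Both endpoints belong to the support of $|x^\top e|$. The distance from $\mu$ to the nearer endpoint, divided by $\mu$, is largest when $\mu$ is the midpoint. It is therefore at most $\varrho$.

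Consequently, for $g>\varrho$ the event $\big||x^\top e|-\mu\big|<g\mu$ has positive probability. On this event $\big||x^\top t_j|-r_j\big|\le gr_j$ for all large $j$. So for $b>c_0g^p$,

$$
e^{br_j^p}f(|x^\top t_j|-r_j\,|\,x)\ge e^{br_j^p}f(gr_j|x)\to\infty
$$

almost surely on the event. Fatou's lemma gives $e^{br_j^p}D(t_j,r_j)\to\infty$. Let $g\downarrow\varrho$ and $b\downarrow c_0\varrho^p$. □

**Lemma C2.** *Under the conditions of theorem 2(ii), $D(t,r)\ge\|t\|^{-C}$ for all $(t,r)\in\mathscr W$ with $\|t\|$ large.*

*Proof.* Let $\lambda=\|t\|$ and $\mu=\lambda m_\infty(t/\lambda)$. By lemma A1, $\lambda/C\le r\le C\lambda$.

If $|r-\mu|\le s_0/2$, then (7) gives $\mathbb P(|z-r|\le s_0)\ge c/\lambda$. Hence $D\ge(c/\lambda)\inf_xf(s_0|x)$.

Otherwise (7) gives $|\mathbb P(z\le r)-q|\ge c/\lambda$. The indicators $I(z\le r)$ and $I_{t,r}$ can differ only if $|u|\ge|z-r|$. Since $|A-q|\le e^{-\lambda}$, lemma A2 yields

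$$
c/\lambda\le|\mathbb P(z\le r)-A(t,r)|\le4rD(t,r)+2F(-r).
$$

Thus either $D\ge c/\lambda^2$ or $F(-r)\ge c/\lambda$. If $\mathbb E|u|<\infty$, the second alternative is impossible for large $\lambda$.

It remains to treat $F(-r)\ge c/\lambda$ under (8). Choose $s>0$ with $f(s)=\lambda^{-3}$, and note that $s\to\infty$ with $\lambda$. If $s\ge r$, then $f(r)\ge\lambda^{-3}$. If $s<r$, then $F(-s)/f(s)\ge c\lambda^2\ge r$, and the second part of (8) gives $f(r)\ge c\lambda^{-3\nu}$.

Finally, $\mathbb P(z\le2r)\ge A(t,r)-2F(-r)\ge q/2$. The first part of (8) now gives

$$
D(t,r)\ge\mathbb P(z\le2r)\inf_xf(r|x)\ge c\lambda^{-3\nu^2}.\qquad\square
$$

**Lemma C3.** *Under the conditions of theorem 2(iii), let*

$$
E_j=\{(t,r):\|t\|\le j+1,\ q_0\le A(t,r)\le q_1,\ D(t,r)\le e^{-j}\}.
$$

*Then $A(E_j)$ is covered by $O(j^{d+1}e^{jd/k})$ intervals of length $O(e^{-j})$.*

*Proof.* By lemma A1, $r\le Cj$ on $E_j$. Cover $E_j$ by $O(j^{d+1}e^{jd/k})$ boxes, in each of which any two points satisfy $e^{j/k}\|t-t'\|+|r-r'|\le s_0$. Take two points of $E_j$ in the same box, and put $z'=|x^\top t'|$.

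The conditional mean of $I_{t,r}$ given $x$ is $\int_{z-r}^{z+r}f(s|x)\,ds$. Suppose that $\|x\|\le e^{j/k}$ and $|z-r|>s_0$. On passing to $(t',r')$, each limit of integration moves by at most $s_0$ and does not cross zero. By the monotonicity of $f(\cdot|x)$ on each half line, the conditional mean changes by at most

$$
s_0\{f(z-r|x)+f(z+r|x)+f(z'-r'|x)+f(z'+r'|x)\}.
$$

The remaining values of $x$ have probability at most $e^{-j}\mathbb E\|x\|^k+D(t,r)/\inf_xf(s_0|x)$. Taking expectations gives $|A(t,r)-A(t',r')|\le Ce^{-j}$. □

## Appendix D. Slow Convergence

The conditions of theorem 4 hold in this appendix. We reverse the signs of a few errors. This leaves the distribution of the sample almost unchanged but moves $U$ by a definite amount. Bounding fluctuations from below through such a coupling is the method of Chatterjee (2019).

Let $\tau=\gamma^*-1/4\in[0,1/4)$ and $\kappa=(1+\varrho)/2<1$. Define $\lambda=\lambda_n$ by $c_0(\varrho\lambda)^p=\frac12\log n$, so that $e^{-\alpha\lambda^2}=n^{-\tau+o(1)}$. Put $\ell(a)=\frac12(a/\varrho)^p$. For fixed $a>0$ and $s=a\lambda+O(1)$,

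$$
f(s),\quad \mathbb P(u>s),\quad\text{and}\quad\mathbb P(s\le u\le s+1)\quad\text{are all }n^{-\ell(a)+o(1)}. \tag{13}
$$

Fix a small $h>0$. In exponents, $O(h)$ denotes a quantity whose absolute value is at most $Ch$ for all large $n$, where $C$ does not depend on $h$.

By (6) and homogeneity, there is a vector $e$ with $m^\pm(e)=1\pm g$, where $\varrho-h<g\le\varrho$. The event $G=\{|x^\top e|\le1-g\}$ has probability $q$, and $|x^\top e|\ge1+g$ almost surely on $G^c$. Both $1-g$ and $1+g$ belong to the support of $|x^\top e|$. Replacing $e$ by $-e$ if necessary, choose $x_0$ in the support of $x$ with

$$
1-g-h/2\le x_0^\top e\le1-g.
$$

Let $T_n=\{t:\|t-\lambda e\|\le n^{-h}\}$, $S_1=\{(t,r):r\le\kappa\lambda\}$, and $S_2=S\setminus S_1$.

**Lemma D1.** *Uniformly in $t\in T_n$,*

$$
\sqrt n\,[A\{t,(1+h)\lambda\}-q]\to\infty,\qquad\sqrt n\,[q-A\{t,(1-h)\lambda\}]\to\infty.
$$

*Moreover, $w(r)/D(t,r)\ge n^{1/2-\tau+O(h)}$ for $t\in T_n$ and $|r-\lambda|\le h\lambda$.*

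*Proof.* Since $x$ has all moments, $\mathbb P(\|x\|>n^h)=O(1/n)$. Outside this event, $|x^\top t-\lambda x^\top e|\le1$ for all $t\in T_n$. Write

$$
A(t,r)-q=\mathbb P(G^c,\ |u-x^\top t|\le r)-\mathbb P(G,\ |u-x^\top t|>r). \tag{14}
$$

Let $r=(1+h)\lambda$. Apart from probability $O(1/n)$, the second event in (14) requires $|u|\ge(g+h)\lambda-1$. The first event occurs if $\|x\|\le n^h$, $1+g\le|x^\top e|\le1+g+h/2$, and

$$
u\,\mathrm{sgn}(x^\top t)-(g-h/2)\lambda\in[2,3].
$$

By (13), therefore,

$$
A(t,r)-q\ge n^{-\ell(g-h/2)+o(1)}-n^{-\ell(g+h)+o(1)}-O(1/n). \tag{15}
$$

Next let $r=(1-h)\lambda$. Now the first event in (14) requires $|u|\ge(g+h)\lambda-1$, apart from probability $O(1/n)$. The second occurs if $\|x\|\le n^h$, $1-g-h/2\le|x^\top e|\le1-g$, and

$$
-u\,\mathrm{sgn}(x^\top t)-(g-h/2)\lambda\in[2,3].
$$

So the right side of (15) also bounds $q-A(t,r)$ from below. Since $\ell(g-h/2)<\min\{1/2,\ell(g+h)\}$, both limits follow.

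If $|r-\lambda|\le h\lambda$, then $|z-r|\ge(g-h)\lambda-1$ apart from probability $O(1/n)$. Hence

$$
D(t,r)\le2f\{(g-h)\lambda-1\}+O(1/n)=n^{-1/2+O(h)}.
$$

For these $r$ we also have $w(r)=n^{-\tau+O(h)}$. □

**Lemma D2.** $U(S_1)=O_p\big(n^{-1/2+\kappa^2(1/4-\tau)+O(h)}\big)$.

*Proof.* Consider the points of $S_1$ with $|A-q|\le\epsilon_n$. By lemma A1 they satisfy $\|t\|\le C\lambda\le\log(1/\epsilon_n)$ for large $n$, so they lie in $\mathscr W$. Lemma C1, with continuity for bounded $t$, gives

$$
D(t,r)\ge c\exp\{-(1+h)c_0(\varrho r)^p\}
$$

at these points.

Write $r=a\lambda$ with $a\le\kappa$. Then $e^{-\alpha r^2}D^{-1/2}$ is at most $Cn^{a^2\{(1+h)/4-\tau\}}$ if $p=2$. It is at most $Cn^{a^p(1+h)/4}$ if $p>2$, in which case $\tau=0$. Both bounds are at most $n^{\kappa^2(1/4-\tau)+O(h)}$.

Now use $\int DI(|A-q|\le\epsilon_n)\,dr\le2\epsilon_n$ and absorb powers of $\lambda$ in the exponent. This gives $J(S_1,\epsilon_n)\le\epsilon_nn^{\kappa^2(1/4-\tau)+O(h)}$. Apply lemma B2 and (9). □

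We now construct the second sample. Let $\mathscr B$ be a ball around $x_0$ whose radius $\delta>0$ is small and does not depend on $n$. In particular, take $\delta\|e\|\le h/2$. Put

$$
s_n=(g+3h)\lambda,\qquad \mathscr F=\{x\in\mathscr B,\ -s_n-1\le u\le-s_n\},\qquad\phi_n=\mathbb P(\mathscr F)=n^{-1/2+O(h)}.
$$

Independently for each observation in $\mathscr F$, replace $u_i$ by $-u_i$ with probability $\pi_n=n^{-h}(n\phi_n)^{-1/2}$. A tilde marks quantities computed from the resulting sample.

**Lemma D3.** *The total variation distance between the distributions of the two samples tends to zero. With probability tending to one,*

$$
x_0^\top\{\tilde U(S_2)-U(S_2)\}\ge n^{-\gamma^*+O(h)}.
$$

*Proof.* The likelihood ratio of one modified observation is $1-\pi_n$ on $\mathscr F$, $1+\pi_n$ on its mirror image in $u$, and one elsewhere. Its chi–square divergence is $2\phi_n\pi_n^2=2n^{-1-2h}$. The divergence for the whole sample is therefore $(1+2n^{-1-2h})^n-1\to0$. This proves the first claim.

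The number $k$ of reversals is binomial with mean $n\phi_n\pi_n=n^{1/4+O(h)}$. Let $k_n=\lfloor n\phi_n\pi_n/2\rfloor$. Then $k_n\to\infty$, $k_n=o(\sqrt n)$, and $\mathbb P(k\ge k_n)\to1$.

We first show that, with probability tending to one,

$$
x_0^\top t\,\big[I\{\tilde A(t,r)>q\}-I\{\hat A(t,r)>q\}\big]\ge0\quad\text{for all }(t,r)\in S_2. \tag{16}
$$

With probability tending to one both indicators vanish wherever $A<q_0$. By lemma A1 we may thus assume that $\|t\|\le C(1+r)$. If a reversal changes $I_{t,r}$ for observation $i$, then

$$
|x_i^\top t|>r-s_n-1\ge cr,
$$

because $r>\kappa\lambda$ and $g+3h<\kappa$. On the other hand, $|x_i^\top t-x_0^\top t|\le\delta C(1+r)$. So for small $\delta$, $x_i^\top t$ and $x_0^\top t$ have the same sign. Changing a negative error to a positive one can only raise $I_{t,r}$ if $x_i^\top t>0$, and can only lower it if $x_i^\top t<0$. This proves (16).

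Next let $t\in T_n$ and $|r-\lambda|\le h\lambda$. Such points lie in $S_2$, because $1-h>\kappa$. Before its reversal, an observation has absolute residual at least

$$
(1-g-h)\lambda-1+(g+3h)\lambda>r.
$$

After its reversal, the absolute residual is at most

$$
\max\{(1-g+h/2)\lambda,\ (g+3h)\lambda\}+1<r.
$$

Hence $\tilde A(t,r)=\hat A(t,r)+k/n$.

Let $\check m(t)$ be the $(N-k_n)$–th smallest absolute residual in the original sample. Recall that $\sup|\hat A-A|=O_p(n^{-1/2})$ and $k_n=o(\sqrt n)$. By lemma D1, with probability tending to one,

$$
(1-h)\lambda<\check m(t)\le\hat m(t)\le(1+h)\lambda\quad\text{for all }t\in T_n.
$$

If also $k\ge k_n$, then $\hat A(t,r)\le q<\tilde A(t,r)$ for $\check m(t)\le r<\hat m(t)$. Moreover, $x_0^\top t\ge1$ on $T_n$. By (16) and lemma D1,

$$
\begin{aligned}
x_0^\top\{\tilde U(S_2)-U(S_2)\}&\ge\int_{T_n}\int_{\check m(t)}^{\hat m(t)}w(r)\,dr\,dt\\
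&\ge n^{1/2-\tau+O(h)}\int_{T_n}\big[A\{t,\hat m(t)\}-A\{t,\check m(t)\}\big]dt.
\end{aligned}\tag{17}
$$

For each fixed $t$, the bracket in (17) is the difference between two uniform order statistics that are $k_n$ ranks apart. It has the Beta$(k_n,n+1-k_n)$ distribution, whatever the value of $t$. By Chebyshev's inequality, it is below $k_n/(2n)$ with probability $O(1/k_n)$.

Fubini's theorem and Markov's inequality now show that, with probability tending to one, the bracket is at least $k_n/(2n)=n^{-3/4+O(h)}$ on half the volume of $T_n$. The volume of $T_n$ is $cn^{-dh}$. Thus (17) is at least $n^{-1/4-\tau+O(h)}$. □

## Appendix E. Theorems

*Proof of theorem 1.* We begin with (ii). By (2) and lemma A3 it suffices to bound $U$. Lemma B2 and Markov's inequality give

$$
\mathbb P(\|U\|>\eta)\le\mathbb P(\Omega_K^c)+CJ(S,K/\sqrt n)/\eta.
$$

The first claim of lemma B3 and (9) yield $U=o_p(n^{-1/4})$. For $1/4<\gamma<\min\{1/2,1/4+\alpha/(2\beta)\}$, lemma B3 with $a=2\gamma$ yields $U=O_p(n^{-\gamma})$.

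Now (i). Choose $b$ with $\beta<b<2\alpha$. By (12), $\mathscr D(t)\ge ce^{-bm^2(t)}$. By lemma A1, $m(t)\ge\|t\|/C-1$. Hence

$$
\int\|t\|\,w\{m(t)\}\sqrt{m(t)/\mathscr D(t)}\,dt<\infty.
$$

By lemma A2, the bracket in (5) has $L^2$ norm at most $2\sqrt{m(t)\mathscr D(t)}$. Minkowski's integral inequality shows that (5) converges absolutely almost surely, that $\psi\in L^2$, and that $\psi_M\to\psi$ in $L^2$. The bracket has mean zero, so $\mathbb E\psi=0$.

By lemma B4, for each $M$,

$$
\sqrt n\,U-Z\,\mathbb G_n\psi=Z\,\mathbb G_n(\psi_M-\psi)+\sqrt n\,U(\{\|t\|>M\})+o_p(1). \tag{18}
$$

The first term on the right has second moment $Z^2\mathbb E\|\psi_M-\psi\|^2$, which tends to zero as $M\to\infty$. For the second term, lemma B2 gives, for every $\eta>0$,

$$
\limsup_{n\to\infty}\mathbb P\big\{\sqrt n\,\|U(\{\|t\|>M\})\|>\eta\big\}\le\limsup_{n\to\infty}\mathbb P(\Omega_K^c)+\frac{CK}{\eta}\limsup_{\epsilon\downarrow0}\frac{J(\{\|t\|>M\},\epsilon)}{\epsilon}.
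$$

Let $M\to\infty$, using lemma B3 with $a=1$, and then let $K\to\infty$. It follows that the left side of (18) is $o_p(1)$. Lemma A3 and the central limit theorem complete the proof. □

*Proof of theorem 2.* Part (i) is lemma C1 with $p=2$. Part (ii) follows from lemmas C2 and A1.

For (iii), suppose that $\beta>0$ at some $q\in(q_0,q_1)$. By (4) and lemma A1, for infinitely many $j$ there is a point $(t,r)\in E_j$ with $|A(t,r)-q|\le e^{-j}$. Enlarge the intervals of lemma C3 by $e^{-j}$ on each side. Then $q$ belongs to one of them for infinitely many $j$.

For every $a>d/k$ we have $\sum_jj^{d+1}e^{jd/k}e^{-ja}<\infty$. The set of such $q$ therefore has zero $a$–dimensional Hausdorff measure. Finally, take sequences $q_0\downarrow\mathscr Y$ and $q_1\uparrow1$. □

*Proof of theorem 3.* Probabilities here refer to the sample and the resampling jointly. Let $\omega_i$ be the number of times that observation $i$ is drawn. Let $\hat A^*$ be the bootstrap version of $\hat A$, and let $\mathbb G_n^*$ be the bootstrap empirical process. Then

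$$
\sqrt n\{\hat A^*(t,r)-A(t,r)\}=(\mathbb G_n+\mathbb G_n^*)I_{t,r}.
$$

On a bounded measurable Donsker class, $\mathbb G_n^*$ converges conditionally, in probability, to the same limit as $\mathbb G_n$ (Giné and Zinn, 1990). So $\mathbb G_n+\mathbb G_n^*$ is uniformly bounded in probability and asymptotically equicontinuous. Hence (9) and lemmas A3 and B4 hold for the bootstrap sample, with $\mathbb G_n+\mathbb G_n^*$ in place of $\mathbb G_n$.

The weights are independent of the sample. They satisfy $n^{-1}\sum\omega_i^2\xrightarrow{p}2$ and $n^{-1}\#\{i:\omega_i=1\}\xrightarrow{p}\exp(-1)>1/4$. They therefore meet the conditions of lemma B1 with probability tending to one. After including this event in $\Omega_K$ and conditioning on the weights, lemma B2 also holds for the bootstrap sample. Finally, $\mathbb E\|\mathbb G_n^*(\psi_M-\psi)\|^2\le\mathbb E\|\psi_M-\psi\|^2$.

The proof of theorem 1(i) now gives $\sqrt n(\hat\theta^*-\theta_0)=(\mathbb G_n+\mathbb G_n^*)\psi+o_p(1)$. Subtracting the expansion of $\hat\theta$ yields

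$$
\sqrt n(\hat\theta^*-\hat\theta)=\mathbb G_n^*\psi+o_p(1).
$$

The result follows because the bootstrap is consistent for the mean of a square integrable vector (Bickel and Freedman, 1981). □

*Proof of theorem 4.* Theorems 1(ii) and 2(i) give $\hat\theta-\theta_0=O_p(n^{-\gamma})$ for all $\gamma<\gamma^*$.

For the lower bound, note that lemma D2 also holds for $\tilde U(S_1)$, by the first claim of lemma D3. Since $\kappa<1$ and $\tau<1/4$,

$$
-\tfrac12+\kappa^2(\tfrac14-\tau)<-\tfrac12+(\tfrac14-\tau)=-\gamma^*.
$$

For small $h$, the contributions of $S_1$ are thus negligible relative to the bound in lemma D3. So there is a constant $C_1$, not depending on $h$, such that $\Delta_n=n^{-\gamma^*-C_1h}$ satisfies

$$
\mathbb P(x_0^\top\tilde U\ge x_0^\top U+3\Delta_n)\to1.
$$

Using the first claim of lemma D3 once more,

$$
\mathbb P(x_0^\top U\ge-\Delta_n)\le\mathbb P(x_0^\top\tilde U\ge2\Delta_n)+o(1)=\mathbb P(x_0^\top U\ge2\Delta_n)+o(1).
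$$

Hence $\mathbb P(|x_0^\top U|\le\Delta_n)\to0$. By (2) and lemma A3, $\|\hat\theta-\theta_0\|\ge c\Delta_n$ with probability tending to one. Since $h$ can be taken arbitrarily small, the theorem follows. □

*Proof of corollary 1.* If $\alpha\sigma^2\ge1/4$, then theorem 2(i) and $\varrho<1$ give $\beta<1/(2\sigma^2)\le2\alpha$. So theorem 1(i) applies.

If $\alpha\sigma^2<1/4$, choose $g\in(2\sigma\sqrt\alpha,1)$. Let $d=1$, and let $x$ equal $1-g$ with probability $q$ and $1+g$ otherwise. Then $\mathscr Y=0$ and $\varrho=g$. Theorem 4 applies with $\gamma^*=1/4+\alpha\sigma^2/g^2<1/2$. □

*Proof of theorem 5.* We indicate the value of $\alpha$ by a subscript. Choose $\alpha'\in(\beta/2,\alpha)$. By the mean value theorem,

$$
|w_a(r)-w_\alpha(r)|\le C|a-\alpha|\,w_{\alpha'}(r)
$$

for all $r>0$ and all $a$ near $\alpha$. Use (10) and symmetrize in $t$ as in lemma B2. With probability tending to one,

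$$
\|U_{\hat\alpha}-U_\alpha\|\le C|\hat\alpha-\alpha|R_{\alpha'}(S),\qquad|\hat Z_{\hat\alpha}-\hat Z_\alpha|\le C|\hat\alpha-\alpha|\hat Z_{\alpha'}.
$$

Since $\beta<2\alpha'$, lemmas B2 and B3 give $R_{\alpha'}(S)=O_p(n^{-1/2})$. Lemma A3 gives $\hat Z_{\alpha'}=O_p(1)$. Hence $U_{\hat\alpha}-U_\alpha=o_p(n^{-1/2})$ and $\hat Z_{\hat\alpha}-\hat Z_\alpha=o_p(1)$. Because $U_\alpha=O_p(n^{-1/2})$ and $\hat Z_\alpha\xrightarrow{p}Z>0$, the result follows from (2). □
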